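# Planar or Associative Linear Lambek Calculi with Unit are Learnable from Strings Exactly When They are Symmetric or Admit Balanced Weakening

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gold's model, rigid grammars cannot be learned from strings in the usual Lambek calculi or in pregroups. We ask which changes to the logic restore learnability. We extend the non-associative Lambek calculus with product and unit by an arbitrary set of *linear* axioms, in which each primitive type occurs once with each sign, and we settle the question for two families.

When the free group remains a model (the *planar* case), k-valued grammars are learnable for all k and all alphabets if and only if derivability is symmetric. When the calculus is associative, they are learnable if and only if it is the calculus of free groups, or it admits weakening by scattered material of total count zero. The learners are computable when the calculus is decidable. Every other calculus in these families has a limit point of rigid grammars.

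Consequently, exactly one associative linear calculus is both learnable and able to generate all context-free languages without the empty word: the calculus of free groups.

## 1 Introduction

Kanazawa (1996) proved that classical categorial grammars with at most k types per word are learnable from strings in the sense of Gold (1967). This fails for the calculi of Lambek (1958; 1961). Limit points were found for the associative calculus by Foret and Le Nir (2002), and for its commutative version by Costa Florêncio (2003). Béchet and Foret (2003) gave a single limit point for the hierarchy running from the non-associative calculus *NL* to pregroups (Lambek, 1999). Positive results were then obtained from structured examples (Béchet and Foret, 2006).

These negative results concern particular systems. They do not say which property of a logic is responsible, or whether Kanazawa's theorem is compatible with unrestricted hypothetical reasoning. Two observations of Béchet and Foret (2003) suggest an answer. Their construction needs type raising to be irreversible, and type raising becomes an equality in the free group, which they use as an auxiliary model.

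We prove that irreversibility is exactly the obstruction for planar linear calculi with unit. A single sequent derivable in only one direction produces a limit point. If there is no such sequent, Kanazawa's theorem holds. For associative linear calculi we also remove the planarity assumption. One further source of learnability then appears, a form of weakening that preserves counts, and it prevents grammars from generating even $a^*b$.

Section 2 fixes the definitions and tools. Section 3 states the classification, proves it, and places familiar systems in it. Section 4 discusses its limits. Appendix A proves a compactness theorem for equations in loops.

## 2 Background

### 2.1 Categorial Grammars

**Types and derivations.** Let $Pr$ be a countably infinite set of primitive types, containing $S$. Types are built from $Pr$ and a constant $1$ with $/$, $\backslash$ and $\bullet$. A sequent has the form $A\vdash B$, and $A\equiv B$ denotes derivability in both directions.

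The calculus *NL* is generated, on types without $1$, by $A\vdash A$, transitivity and residuation:
$$A\bullet B\vdash C\iff A\vdash C/B\iff B\vdash A\backslash C.$$
The calculus $NL_1$ allows $1$ and adds $1\bullet A\equiv A\equiv A\bullet 1$. Each connective is monotone or antitone in each argument, and a type without primitives is equivalent to $1$.

**Linear calculi.** The *signed word* of a type is defined, without any cancellation, by
$$\langle p\rangle=p,\quad \langle1\rangle=\varepsilon,\quad \langle A\bullet B\rangle=\langle A\rangle\langle B\rangle,$$
$$\langle A/B\rangle=\langle A\rangle\langle B\rangle^{-1},\quad \langle A\backslash B\rangle=\langle A\rangle^{-1}\langle B\rangle.$$
The signed word of $A\vdash B$ is $\langle A\rangle\langle B\rangle^{-1}$. The sequent is *linear* if each of its primitives occurs in this word exactly once positively and once negatively.

A *linear calculus* is $NL_1$ extended with all substitution instances of a set, possibly infinite, of linear sequents. It is *associative* if it derives $(p\bullet q)\bullet r\equiv p\bullet(q\bullet r)$. Associativity, permutation and the pregroup laws are examples of linear axioms.

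**Languages.** A grammar $G$ assigns finitely many types to each letter of a finite alphabet $\Sigma$. It is *k-valued* if it assigns at most $k$ types to each letter, and *rigid* if $k=1$. A nonempty word is in $\mathcal L(G)$ if the product of types of its letters derives $S$, for some choice of types and some bracketing.

### 2.2 Learning and Limit Points

A learner maps finite sequences of words to grammars. It learns a class if, on every enumeration of a language of the class, it converges to a grammar of the class for that language.

A *limit point* of a class is a member that is the union of a strictly increasing infinite chain of members. A class has *finite elasticity* if there are no infinite sequences of words $e_i$ and members $L_j$ with $e_i\in L_j$ for all $i<j$ and $e_j\notin L_j$ for all $j$. We use three known facts.

- **(F1)** A class with a limit point has no learner, computable or not. This is Gold's (1967) argument.
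- **(F2)** A countable class with finite elasticity has a learner. The learner is computable if the grammars can be enumerated and membership is uniformly decidable (Wright, 1989; Motoki et al., 1991).
- **(F3)** If a class has finite elasticity, so does the class of its images under a finite-to-one map (Kanazawa, 1996).

### 2.3 Some Useful Models

**Free group and counts.** The *value* $[\![A]\!]$ is the image of $\langle A\rangle$ in the free group on $Pr$. The *count* $\#A$ is its image in the free abelian group. In every linear calculus, $A\vdash B$ implies $\#A=\#B$.

A linear calculus is *planar* if $A\vdash B$ implies $[\![A]\!]=[\![B]\!]$. It suffices to check this on the axioms. A linear sequent is valid in the free group exactly when no two of its pairs of occurrences cross. Indeed, non-crossing pairs cancel from the inside out, whereas two crossing pairs leave a commutator when the other primitives are set to $1$.

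We write *FG* for the calculus in which $A\vdash B$ holds iff $[\![A]\!]=[\![B]\!]$. It is linear, being axiomatized by associativity and $1\vdash p\bullet(p\backslash1)$.

**Links.** The following lemma uses the composition of pairings familiar from Kelly and Mac Lane (1971). It does not require cut elimination.

**Lemma 1.** *In a linear calculus, every derivable sequent comes from a derivable linear sequent by replacing primitives with primitives.*

*Proof.* We use induction on derivations. An initial sequent is an instance, under some $\sigma$, of a derivable linear sequent. It suffices to make all occurrences of primitives in the types $\sigma(p)$ distinct. Residuation preserves occurrences and signs.

For transitivity from $A\vdash B$ and $B\vdash C$, superpose the two pairings. Occurrences in $B$ have degree two and all others have degree one, so the components are paths and cycles. Give each component its own primitive. Both premises remain derivable, as instances of their linear forms. In the conclusion each primitive occurs twice, and the signs are opposite because counts are preserved. ∎

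We call the resulting pairs of occurrences *links*. Any type may be substituted for each link, independently of the others. To *keep* certain links is to substitute $1$ for all the rest.

## 3 Classification of Linear Calculi

### 3.1 Method overview and remarks

- For planar calculi, we adapt the types $D_n,E_n$ of Béchet and Foret (2003) to a center-embedded language. Links then respect the depth of embedding, so we can use a different substitution at each depth.
- For associative calculi, the absence of limit points forces infinitely many derivations. Keeping a few well-chosen links turns them into laws of the calculus.
- For symmetric calculi, each example sentence is an equation on the lexicon. Learnability follows from compactness of systems of equations.

### 3.2 Definitions and Main Results

**Definition 1.** A calculus is *symmetric* if $A\vdash B$ always implies $B\vdash A$. It *admits balanced weakening* if it is associative and derives
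$$X_0\bullet Y_1\bullet X_1\bullet\cdots\bullet Y_s\bullet X_s\vdash Y_1\bullet\cdots\bullet Y_s$$
whenever $s\ge1$ and $\#X_0+\dots+\#X_s=0$.

**Theorem 1 (classification).** *For a linear calculus $K$ that is planar or associative, the following are equivalent.*

1. *$K$ is symmetric or admits balanced weakening.*
2. *For every alphabet and every $k$, the $k$-valued languages have finite elasticity.*
3. *For every alphabet and every $k$, the $k$-valued grammars are learnable from strings.*
4. *For every alphabet, the rigid grammars are learnable from strings.*
5. *For every alphabet, the rigid languages have no limit point.*

*When these conditions hold and $K$ is decidable, the learners can be chosen computable.*

We then call $K$ *learnable*. A planar calculus cannot derive $(p\bullet q)\bullet(1/p)\vdash q$, so it is learnable exactly when it is symmetric.

**Corollary 1 (uniqueness of the free group).** *An associative linear calculus is learnable iff it is FG or admits balanced weakening. FG grammars generate exactly the context-free languages without the empty word. In a linear calculus with balanced weakening, no grammar generates $a^*b$.*

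**Corollary 2 (systems without unit).** *Let $K$ be a planar linear calculus in which $q/(p\backslash q)\nvdash p$. Every derivability relation between NL and $K$ has a limit point of rigid grammars that use neither product nor unit.*

The implications $2\Rightarrow3\Rightarrow4\Rightarrow5$ follow from Section 2.2. Sections 3.3 and 3.4 prove $5\Rightarrow1$, and Section 3.5 proves $1\Rightarrow2$.

### 3.3 Details of proof for planar limit points

Let $K$ be planar, and let $p,q,r,S$ be distinct primitives. A *test pair* consists of types $A,B$, not containing $r$ or $S$, such that:

- $B\vdash A$ and $[\![A]\!]=[\![B]\!]=p$;
- for each type $T$, some substitution $\sigma_T$ gives $\sigma_TA\equiv T\equiv\sigma_TB$.

Type raising gives the test pair $A=q/(p\backslash q)$, $B=p$, with $\sigma_T(p)=\sigma_T(q)=T$.

**Lemma 2.** *If $K$ is not symmetric, some test pair satisfies $A\nvdash B$.*

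*Proof.* Take $X\vdash Y$ with $Y\nvdash X$, renamed to avoid $p,r,S$. Both $(A,B)=(p,\ (p/q)\bullet q)$ and $(A,B)=((Y/X)\bullet p,\ p)$ are test pairs: send $p$ to $T$ and the other primitives to $1$. If $A\vdash B$ held for both, we would get $Y\vdash(Y/X)\bullet X\vdash X$. ∎

Fix a test pair with $A\nvdash B$. Put $D_0=E_0=A$ and
$$D_{i+1}=(r/B)\backslash\big(D_i/(r\backslash A)\big),\qquad E_{i+1}=(r/A)\backslash\big(E_i/(r\backslash A)\big).$$
The grammars are
$$G_n=\{a\mapsto r/B,\ \ b\mapsto D_n,\ \ d\mapsto r\backslash A,\ \ c\mapsto E_n\backslash S\},$$
$$G_*=\{a\mapsto r/p,\ \ b\mapsto p,\ \ d\mapsto r\backslash p,\ \ c\mapsto p\backslash S\}.$$

**Lemma 3.** *Every word generated by $G_n$ or $G_*$ has the form $a^mbd^mc$.*

*Proof.* By counts, the word has one $c$, one $b$, and equally many $a$'s and $d$'s. Use the free basis $\alpha=rp^{-1}$, $p$, $\gamma=p^{-1}S$. The conjugates $\alpha_j=p^j\alpha p^{-j}$ freely generate a subgroup. The letters $a,b,d,c$ have values $\alpha_0,\ p,\ \alpha_{-1}^{-1},\ \gamma$, and $S=p\gamma$.

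Write the word as $ucv$. Then $u$ has value $p$ and $v$ has value $1$. Hence $b$ occurs in $u$, and $v$ is empty. Write $u=u_1bu_2$. The value of $u$ times $p^{-1}$ is a positive word in $\alpha_0,\alpha_{-1}^{-1}$ followed by a positive word in $\alpha_1,\alpha_0^{-1}$. Since it is trivial, $u_1$ contains no $d$ and $u_2$ contains no $a$. ∎

**Lemma 4.** $\mathcal L(G_*)=\{a^mbd^mc\mid m\ge0\}$ *and* $\mathcal L(G_n)=\{a^mbd^mc\mid m\le n\}$.

*Proof.* The first equality follows from Lemma 3 and $((r/p)\bullet p)\bullet(r\backslash p)\vdash p$.

From $B\vdash A$ and the rules of *NL* we obtain
$$((r/B)\bullet D_{i+1})\bullet(r\backslash A)\vdash D_i,\qquad D_i\vdash E_i,\qquad E_i\vdash E_{i+1}.$$
The last two follow by monotonicity from $r/A\vdash r/B$ and $E_0\vdash E_1$. So $G_n$ generates the required words with $m\le n$.

Suppose it generates $a^mbd^mc$ with $m>n$. In the signed word of the sequent, let the *height* of a position be the exponent sum of $r$ before it. The *level* of an occurrence is the larger of the heights on its two sides. Links do not cross, so linked occurrences have the same level. Writing levels as subscripts, we have:

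- the $a$'s have types $r_j/B_j$, for $j=1,\dots,m$;
- the $d$'s have types $r_j\backslash A_{j-1}$, for $j=m,\dots,1$;
- $D_n$ has arguments $r_j/B_j$ and $r_j\backslash A_{j-1}$, for $m\ge j\ge m-n+1\ge2$, around a core $A_{m-n}$;
- all occurrences in $E_n\backslash S$ and in the succedent have level at most $0$.

Substitute as follows.

| Level | Primitives of $A,B$ | $r$ | $S$ |
|---|---|---|---|
| $\le0$ | $\sigma_B$ | $B$ | $B$ |
| $1$ | unchanged | $B$ | absent |
| $\ge2$ | $\sigma_A$ | $A$ | absent |

Up to equivalence, the type of each $a$ or $d$ becomes $A/A$, $B/B$, $A\backslash A$ or $B\backslash B$. Each of these is derivable from $1$.

The image of $D_n$ is derivable from $A$, by iterating $A\vdash(A/A)\backslash(A/(A\backslash A))$. The image of $E_n$ derives $B$, since all its arguments are derivable from $1$. Thus the image of the type of $c$ is also derivable from $1$.

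Whatever the bracketing, the antecedent is now derivable from $A$ and the succedent is $B$. This contradicts $A\nvdash B$. ∎

This proves $5\Rightarrow1$ in the planar case. For the type-raising pair, the derivations above lie in *NL* and the exclusions hold in $K$. Corollary 2 follows.

### 3.4 Details of proof for associative limit points

Assume that $K$ is associative and satisfies condition 5. We write products by juxtaposition. Put
$$\neg X=1/X,\qquad X^\circ=(1/X)\,X\,(X\backslash1).$$
Then $XX^\circ\vdash1$ and $X^\circ X\vdash1$. We first need a form of the conjoinability theorem of Pentus (1994).

**Lemma 5.** *Types with the same value have a common lower bound.*

*Proof.* If $D\vdash X$ and $D'\vdash X$, then $DX^\circ D'$ derives both $D$ and $D'$. Having a common lower bound is therefore a transitive relation. It is the equivalence generated by $\vdash$, hence a congruence. The quotient is a group in which the slashes are the group divisions, so the class of a type depends only on its value. ∎

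**Lemma 6.** *Let $[\![A]\!]=S^e$ and $[\![B]\!]=S^{-e}$, with $e>0$ even. There is a type $C$ such that, for all $m$,*
$$A^mB^mC\vdash S,\qquad B^mA^mC\vdash S,\qquad A^mCB^m\vdash S.$$

*Proof.* Let $L_*$ consist of the words over $\{a,b,c\}$ with $e|w|_a-e|w|_b+|w|_c=1$. It is the language of $a\mapsto S^e$, $b\mapsto(S^\circ)^e$, $c\mapsto S$. Counts give one inclusion, and deleting adjacent factors $S,S^\circ$ gives the other.

By parity each word of $L_*$ contains $c$. Enumerate these words as $u_ncv_n$, for $n\ge1$. Let $\tau$ send $a,b,c$ to $A,B,S$, and extend it to words by products. The type $N_n=(\tau(u_n)\backslash S)/\tau(v_n)$ has value $S$. The construction of Lemma 5 preserves values, so we can choose $C_0=S$ and successively $C_n$ of value $S$ below both $C_{n-1}$ and $N_n$.

The grammars $a\mapsto A$, $b\mapsto B$, $c\mapsto C_n$ generate an increasing chain of languages. By counts the chain lies inside $L_*$, and its $n$-th member contains $u_ncv_n$. Since $L_*$ is not a limit point, some member equals $L_*$. Take the corresponding $C_n$. ∎

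In each use of Lemma 6 below, $A$ has only positive occurrences and $B$ only negative ones. The number of links that touch $C$ or the succedent is bounded independently of $m$. Every other link joins a copy of $A$ to a copy of $B$.

**Lemma 7.** *$K$ derives $1/p\equiv p\backslash1$. It also derives $\neg(p\,\neg p)\vdash1$ or $\neg((\neg p)\,p)\vdash1$.*

*Proof.* Take $A=S^2$, $B=(1/S)^2$ and $m$ large. In $A^mB^mC\vdash S$, keep one link between an $A$ and a $B$. We get $p\,(1/p)\vdash1$. With $B=(S\backslash1)^2$, the sequent $B^mA^mC\vdash S$ similarly gives $(p\backslash1)\,p\vdash1$. This proves the first claim.

Next take $A=\neg((\neg S)^4)$ and $B=\neg(S^4)$. In $A^mB^mC\vdash S$, the links between copies of $A$ and $B$ form a bipartite multigraph with $2m$ vertices and $4m-O(1)$ edges. For large $m$ it contains a cycle, necessarily of even length.

Keep the links of this cycle, and substitute $p$ and $\neg p$ for them alternately. Each vertex of the cycle becomes $\neg(X\,\neg X)$ or $\neg((\neg X)X)$, where $X=p$ for copies of $B$ and $X=\neg p$ for copies of $A$. All these types are derivable from $1$, and their product derives $1$. Hence each of them derives $1$. ∎

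The next lemma uses only the laws of Lemma 7. It adapts the double-negation argument of Gil-Férez, Lauridsen and Metcalfe (2020). Write $X\sim Y$ for $\neg X\equiv\neg Y$. We have $X\vdash\neg\neg X$ and $\neg\neg\neg X\equiv\neg X$, so $X\sim\neg Z$ implies $X\vdash\neg Z$.

**Lemma 8.** *If $[\![X]\!]=[\![Y]\!]$, then $X\sim Y$. If $K$ is not planar, $\#X=\#Y$ already implies $X\sim Y$. If $\neg\neg p\vdash p$, then $K$ is symmetric.*

*Proof.* Define $X\preceq Y$ by $\neg Y\vdash\neg X$. This preorder contains $\vdash$. It is compatible with products, because
$$\neg(XY)\equiv(\neg Y)/X\equiv Y\backslash\neg X.$$
By Lemma 7, in the quotient monoid either every element has a right inverse or every element has a left inverse. So it is a partially ordered group, with inverse $\neg$.

The sequents $X\,\neg Y\vdash X/Y$ and $(X/Y)Y\vdash X$ give $X/Y\sim X\,\neg Y$. The other slash is treated likewise. This proves the first claim.

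If $K$ is not planar, some axiom has two crossing links. Keeping them shows that every commutator of the group is $\preceq1$. The group is then abelian, which proves the second claim.

In either case $X\vdash Y$ implies $X\sim Y$. If $\neg\neg p\vdash p$, this implies $X\equiv Y$. ∎

From now on assume that $K$ is not symmetric, so that $\neg\neg p\nvdash p$.

**Lemma 9.** *$K$ is not planar, and $XYX'\vdash Y$ whenever $\#X+\#X'=0$.*

*Proof.* Take $A=(\neg\neg S)^2$ and $B=(\neg S)^2$, and consider $A^mCB^m\vdash S$ for large $m$. The succedent is not linked to a copy of $A$, since keeping that link would give $\neg\neg p\vdash p$. So it is linked into $C$.

Keep this link, naming it $q$, and one link between an $A$ and a $B$, naming it $p$. Then $C$ becomes a type whose only primitive occurrence is a positive $q$. By induction on types, it is equivalent to $q$ or $\neg\neg q$. Therefore
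$$(\neg\neg p)\,q\,(\neg p)\vdash q.$$
This fails in the free group, so $K$ is not planar. If $\#X+\#X'=0$, Lemma 8 gives $X'\vdash\neg X$. Together with $X\vdash\neg\neg X$, this proves the claim. ∎

**Lemma 10.** *$K$ admits balanced weakening.*

*Proof.* Fix $s\ge1$. Take letters $a_0,\dots,a_s,b_1,\dots,b_s,c$ and new primitives $p_i,q_i$. Put
$$\tau(a_0)=\neg(p_1\cdots p_s),\qquad\tau(a_i)=\neg\neg p_i,\qquad\tau(b_i)=q_i\qquad(1\le i\le s).$$
Let $L_*$ consist of the words with one $c$, one of each $b_i$, and equally many of each of $a_0,\dots,a_s$. By counts and Lemma 9, it is generated by $\tau$ together with $c\mapsto(\neg(q_1\cdots q_s))\,S$.

Enumerate $L_*$ as $u_ncv_n$, and put
$$N_n=(\tau(u_n)\backslash S)/\tau(v_n),\qquad M_n=\neg(N_2\cdots N_n),\qquad C_n=N_1\cdots N_nM_n.$$
All the $N_j$ and $C_n$ have the same count. Lemma 9 gives $C_n\vdash N_j$ for $j\le n$. Also $C_{n+1}\vdash C_n$, since $M_{n+1}\equiv N_{n+1}\backslash M_n$. Thus $\tau$ together with $c\mapsto C_n$ yields an increasing chain with union $L_*$. By condition 5, some $n$ yields all of $L_*$.

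Fix this $n$ and consider the sequent for
$$a_0^m\,b_1\,a_1^m\cdots b_s\,a_s^m\,c,$$
where $m$ exceeds the number of primitive occurrences in $C_n$. We select three groups of links.

*The link of $S$.* The only positive occurrences of $S$ are in the factors $N_1,\dots,N_n$. So the succedent is linked to one of them, say $N_j$.

*The links of the $q_i$.* The factor $N_j$ contains one negative occurrence of each $q_i$. It is linked either to $\tau(b_i)$ or into $M_n$. In the second case, keep this link and the link of $S$, and substitute $q$ for both. Then $N_j$ becomes $q\backslash q$ or $q/q$, and $M_n$ becomes $\neg\neg q$. This gives $\neg\neg q\vdash q$, which is excluded. So each of these occurrences is linked to $\tau(b_i)$.

*The links of the $p_i$.* Some copy of $\tau(a_0)$ has no link into $C_n$. Its occurrence of each $p_i$ is linked to a copy of $\tau(a_i)$.

Keep these $2s+1$ links. Substitute $X_i$ for $p_i$, $Y_i$ for $q_i$, and $Y_{\pi1}\cdots Y_{\pi s}$ for $S$, where $\pi$ is the order of the letters $b_i$ in $u_jv_j$. Then $N_j$ takes the form $(Y'\backslash(Y'Y''))/Y''$, which is derivable from $1$. We obtain
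$$(\neg(X_1\cdots X_s))\ Y_1\,(\neg\neg X_1)\cdots Y_s\,(\neg\neg X_s)\vdash Y_{\pi1}\cdots Y_{\pi s}$$
for all types $X_i,Y_i$.

If $\pi$ is not the identity, set everything to $1$ except two $Y_i$ that it exchanges. This shows that $K$ is commutative. So in all cases we may take $\pi$ to be the identity. Finally $X_i\vdash\neg\neg X_i$, and if $\#X_0+\dots+\#X_s=0$, Lemma 8 gives $X_0\vdash\neg(X_1\cdots X_s)$. ∎

This completes the proof of $5\Rightarrow1$.

### 3.5 Details of proof for the learnable calculi

A $k$-valued language over $\Sigma$ is the projection of a rigid language over $\Sigma\times\{1,\dots,k\}$. Projection and the erasure of brackets are finite-to-one. By (F3), it suffices to prove finite elasticity for rigid grammars, either on words or on bracketed words.

Suppose that examples $e_i$ and rigid grammars $G_j$ violate finite elasticity. For large $j$, the grammar $G_j$ assigns a type to every letter occurring in any example.

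**Balanced weakening.** Let $v_i\in\mathbb Z^\Sigma$ count the letters of $e_i$. The subgroup generated by all the $v_i-v_0$ is generated by those with $i<N$, for some large $N$. For $j\ge N$, the examples $e_0,\dots,e_{N-1}$ have count $\#S$ in $G_j$. Hence all the examples do.

By Higman's lemma (1952), there are $N\le i<j$ such that $e_i$ is a scattered subword of $e_j$. The additional letters have total count zero in $G_j$. Since $e_i\in\mathcal L(G_j)$, balanced weakening gives $e_j\in\mathcal L(G_j)$, a contradiction.

**Symmetry.** If $K$ is symmetric, the types modulo $\equiv$ form a loop $F$, that is, a quasigroup with unit. It is the free loop on $Pr$ in the variety defined by reading the axioms of $K$ as identities.

If $K$ is associative and not planar, a crossing axiom makes $F$ an abelian group, and $K$ admits balanced weakening. Otherwise $K$ is planar, and we use the following result, proved in Appendix A.

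**Auxiliary Lemma.** *Let $\mathcal V$ be a variety of loops defined by linear identities that hold in all groups, and let $F$ be its free loop on $Pr$. Every system of equations in finitely many unknowns has the same solutions in $F$ as some finite subsystem.*

Read each bracketed example $e_i$ as a term in unknowns $x_a$, for $a\in\Sigma$, and take one more unknown $y$. The system $\{e_i=y\}$ is equivalent to its first $N$ equations, for some large $N$. The types of $G_N$, with $y=S$, solve those equations. They therefore solve $e_N=y$, a contradiction. Theorem 1 is proved. ∎

### 3.6 The Hierarchy of Systems

*Proof of Corollary 1.* A symmetric associative linear calculus is *FG* if it is planar, and admits balanced weakening otherwise. This gives the first claim.

The signed words of value $S$ over finitely many primitives form a context-free language. An *FG* language is obtained from it by an inverse homomorphism and a projection, so it is context-free.

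Conversely, a context-free language without the empty word has a grammar in which every right-hand side begins and ends with a terminal (Rosenkrantz, 1967). Replace the non-initial terminals by new nonterminals. All rules now have the form $X\to aX_1\cdots X_l$, and when $l\ge1$ the symbol $X_l$ rewrites only to a terminal. For each rule assign to $a$ the type $(\cdots(X/X_l)/\cdots)/X_1$. Every word of the language is then generated. Dymetman (1998) uses a related translation into groups.

Suppose now that a typing of a word has value $S$. Prefix $S^{-1}$ to its signed word, and take a non-crossing pairing that cancels the result. If some pair has its positive end first, choose an innermost such pair $X\cdots X^{-1}$. This $X$ is followed by a negative letter, so $X$ has a rule with $l\ge1$. This $X^{-1}$ is preceded by a positive letter, so $X$ ends a rule and rewrites only to a terminal. That is a contradiction. Hence every pair is $X^{-1}\cdots X$. Reading negative letters as pushes and positive letters as pops gives a leftmost derivation.

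Finally, suppose that a grammar generates $a^*b$ under balanced weakening. Choose a successful typing of each $a^mb$, and view it as a multiset of letter-type pairs. By Dickson's lemma, one of these multisets is strictly contained in another. The difference consists of types of $a$ with total count zero. Appending them generates a word ending in $a$, a contradiction. ∎

**Examples.** Write $L_1$ for $NL_1$ with associativity.

- The pregroup calculus is $L_1$ with $(p\bullet q)/r\vdash p\bullet(q/r)$ and its mirror image. It is planar, and type raising is irreversible in it. Corollary 2 therefore recovers the unlearnability of the hierarchy of Béchet and Foret (2003).
- $L_1$ with $p/p\vdash1$ is not learnable. It is planar, and the two-element Boolean algebra shows that it is not symmetric.
- $L_1$ with permutation is not learnable. In the model of subsets of $(\mathbb N,+)$, the sequent $p/p\vdash1$ fails, which excludes both symmetry and balanced weakening.
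- $L_1$ with both permutation and $p/p\vdash1$ is learnable. The laws of Lemma 7 hold, so by Lemma 8 every type of count zero derives $1$. Permutation then gives balanced weakening.
- *FG* is decidable, so its $k$-valued grammars are learnable by an algorithm. The rigid case also follows from Clark and Eyraud (2007), since those languages are context-free and substitutable.

## 4 Conclusion and Remarks

**The cause of unlearnability.** Full hypothetical reasoning, context-free power and Kanazawa's theorem can coexist. Among planar linear calculi, learning fails exactly when some inference is irreversible.

**Linearity is needed.** Consider the sequents valid both in the free group and in the two-element Boolean algebra. They form a non-symmetric associative calculus without balanced weakening. Each of its rigid languages is a rigid *FG* language intersected with one of finitely many languages, namely those determined by which letters occur. So this calculus has finite elasticity, and Theorem 1 does not extend to arbitrary axioms.

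**Remaining cases.** We have not classified the linear calculi that are neither planar nor associative. The limit points of Section 3.4 use product and unit, over an alphabet that depends on the calculus. Calculi without unit are treated only through Corollary 2.

## Appendix A. Proof of Auxiliary Lemma

If $F$ is associative, it is a free group and the lemma is Guba's theorem (1986). Assume from now on that $F$ is not associative.

### A.1 Triples and symmetries

Put $Jx=x\backslash1$. This is a bijection fixing $1$. Call $(x,y,z)$ a *triple* if $z=J(x\bullet y)$. Any two entries extend to exactly one triple. The triples containing $1$, called *trivial*, are
$$(1,x,Jx),\qquad(x,1,Jx),\qquad(x,Jx,1).$$
We take exponents of $J$ modulo the integers $e$ for which $J^e=\mathrm{id}$ holds in $\mathcal V$. These integers are even, since $\mathcal V$ contains all groups.

A *symmetry* is a map
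$$(x_1,x_2,x_3)\mapsto(J^{e_1}x_{\pi1},\ J^{e_2}x_{\pi2},\ J^{e_3}x_{\pi3})$$
that preserves triples throughout $\mathcal V$. Since two entries determine the third, the inverse of a symmetry is a symmetry. So the symmetries form a group $H$. Applying one to the trivial triples gives these constraints:

| $\pi$ | Constraints |
|---|---|
| identity | $e_1=e_2=e_3$ |
| $(12)$ | $e_1=e_2=e_3$ and $e_2=e_1+2$ |
| $(23)$ | $e_1=e_2=e_3$ and $e_3=e_2+2$ |
| $(13)$ | $e_2=e_1+2$, $e_3=e_2+2$ and $e_3=e_1+2$ |

We draw two conclusions.

- **(S1)** If $\pi$ is the identity and one exponent is zero, the symmetry is the identity.
- **(S2)** If $\pi$ is a transposition, then $J^2=\mathrm{id}$ and the exponents are equal. They are odd, as otherwise all groups would be commutative.

### A.2 The symmetries define the variety

Let $\mathcal V_0\supseteq\mathcal V$ be the variety of loops defined by the identities $J^e=\mathrm{id}$ of $\mathcal V$ and by invariance of triples under $H$. We show that $\mathcal V_0=\mathcal V$. We represent identities by graphs, as in the theory of quadratic quasigroup identities (Krstić, 1985).

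A *diagram* is a finite connected multigraph whose vertices each have three numbered ports. Each edge joins two ports and carries an orientation and an exponent $e$. No port is used twice. A *labelling* puts a loop element on each port, with $1$ on unused ports, so that the head of each edge is $J^e$ of its tail. It is a *solution* if every vertex carries a triple.

Fix a spanning tree and a vertex $v$. Any choice of values on the non-tree edges extends uniquely to a labelling that has triples at all vertices other than $v$. The diagram *holds* if all these labellings are solutions. This condition does not depend on $v$, since it says that every choice extends to a solution. It does not depend on the tree, since it says that triples at the other vertices force a triple at $v$.

A linear identity $s=t$ gives a diagram. Take one vertex for each connective of $s\bullet1$ and $t\bullet1$, with the edges of the two syntax trees. Join the two roots, and join the two occurrences of each variable. Choose the ports and exponents to express the operations. The identity is valid exactly when the diagram holds.

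If a diagram holds, so does each connected subgraph. To see this, extend a spanning tree of the subgraph and put $1$ on the new non-tree edges. All new edges then receive $1$.

A vertex of degree two imposes $y=J^{\pm1}x$, so a path through such vertices acts as one edge. Three kinds of subgraph matter.

- A cycle expresses an identity $J^e=\mathrm{id}$.
- A *theta*, formed by three internally disjoint paths between two vertices, expresses a symmetry.
- A subdivided $K_4$ expresses an identity $f_1(f_2(x,y),z)=f_3(x,f_4(y,z))$. Each $f_i$ is obtained from the loop product by permuting its three coordinates and applying bijections to them.

Four quasigroup operations satisfying the last identity are isotopic to a group (Aczél et al., 1960), and a loop isotopic to a group is a group (Albert, 1943). Hence no diagram holding in $\mathcal V$ contains a subdivided $K_4$.

We now prove, by induction on the number of edges, that a diagram holding in $\mathcal V$ holds in $\mathcal V_0$. This is clear for a single vertex, a cycle or a theta. If there is a bridge, apply the induction hypothesis to its two sides and put $1$ on the bridge.

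Otherwise, suppressing the vertices of degree two leaves a cubic multigraph without self-loops. A simple graph of minimum degree three contains a subdivided $K_4$ (Dirac, 1952). So there are two parallel edges, corresponding to paths $P,Q$ between vertices $u,v$. Since there is no bridge, $P$ and $Q$ belong to a theta, which holds in $\mathcal V_0$.

Consequently, the value forced on the third port of $v$ by the third port of $u$ does not depend on the value chosen on $P$. The diagram without $P$ holds in $\mathcal V_0$ by induction. In any of its solutions, we can therefore give $P$ an arbitrary value and readjust $Q$ alone. Using a spanning tree containing $Q$, we see that the whole diagram holds. Thus $\mathcal V=\mathcal V_0$.

### A.3 The free loop

We build $F$ by free completion, in the manner of Evans (1951). Stage $0$ consists of $1$, the distinct symbols $J^ep$ for $p\in Pr$, and their trivial triples.

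A *gap* is an assignment of existing elements to two of the three positions that no existing triple completes. The group $H$ acts freely on gaps. Indeed, a symmetry fixing a gap fixes its blank position. If $\pi$ is the identity, (S1) applies. If $\pi$ is a transposition, (S2) shows that the two entries are $x$ and $Jx$, which a trivial triple already completes.

To form the next stage, choose one gap in each $H$-orbit and fill it with a new symbol $z$. Add the distinct symbols $J^ez$, their trivial triples, and all $H$-images of the filled triple.

Distinct triples still never agree in two positions. If the two common entries are old, this follows from the free action on gaps. If one is new, the triples are either both trivial, hence equal, or related by a symmetry that fixes the new entry and its position. That symmetry is the identity by (S1) and (S2).

The union of the stages is a loop in $\mathcal V_0$, generated by $Pr$. Every map from $Pr$ into a loop of $\mathcal V_0$ extends to it stage by stage. It is therefore $F$, and we have shown:

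- **(P1)** If $J^ex=x$ and $x\ne1$, then $e=0$.
- **(P2)** Each nontrivial triple has a unique entry of latest stage, its *top*, and this stage is not $0$. Triples whose tops lie in the same $J$-orbit lie in the same $H$-orbit.

### A.4 Systems of equations

Let $F_n$ be the free loop of $\mathcal V$ on $x_1,\dots,x_n$. Solutions are homomorphisms $F_n\to F$. Fix $s\neq t$ in $F_n$.

**Claim 1.** *There are finitely many surjective homomorphisms $\theta:F_n\to F_{n'}$ with $\theta s=\theta t$ such that every solution of $s=t$ factors through one of them.*

Present the quotient of $F_n$ by $s=t$ using finitely many unknowns and formal triples, with entries $1$ or $J^ex$. To do so, introduce an unknown for each compound subterm of $s\bullet1$ and $t\bullet1$, and identify the two roots.

Fix a solution $\sigma$. An equality $J^ax=J^by$ true under $\sigma$, between entries of value different from $1$, can be *imposed*. If $x$ and $y$ are distinct unknowns, eliminate $y$. If they are the same, the equality is already formal by (P1). Repeatedly apply the first available step below.

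1. Replace an unknown of value $1$ by $1$.
2. If a triple contains $1$, impose the equality it expresses, if any, and delete it.
3. If the tops of two triples $T,T'$ involve the same unknown, (P2) gives $\sigma T'=h\sigma T$ for some $h\in H$. Impose $T'=hT$ entry by entry, and delete $T'$.

In step 3, the two formal tops determine one exponent of $h$, by (P1). This exponent and the permutation determine $h$, by (S1). So each step has finitely many possible outcomes as $\sigma$ varies. Each step also lowers the total number of unknowns and triples, and presents a quotient through which $\sigma$ factors.

At the end, each triple defines its top unknown from unknowns of earlier stage, and no unknown is defined twice. The loop presented is thus free on the remaining unknowns. This proves Claim 1.

**Claim 2.** *For each such $\theta$, we have $n'<n$.*

We use a count analogous to Hall's (1943) rank for free planes. Suppose $n'\ge n$, and regard $F_{n'}$ as the subloop of $F$ generated by primitives $p_1,\dots,p_{n'}$. Starting from $1$ and the elements $g_i=\theta x_i$, perform finitely many loop operations that compute $s(g)$, $t(g)$ and all the $p_j$.

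At each moment, let $\delta$ be the number of $J$-orbits obtained, other than $\{1\}$, minus the number of $H$-orbits of nontrivial triples used. Initially $\delta\le n$. An operation producing a new $J$-orbit uses a new $H$-orbit, so $\delta$ never increases. At the end $\delta\ge n'$ by (P2), because distinct $H$-orbits have tops in distinct $J$-orbits, none of which contains a $p_j$.

Hence $\delta=n$ throughout. The $g_i$ lie in distinct nontrivial $J$-orbits, and each new $H$-orbit arrives together with a new $J$-orbit. The assignment $g_i\mapsto x_i$ therefore extends, operation by operation, to a map that commutes with $J$ and preserves all triples used. This map sends $s(g)$ to $s$ and $t(g)$ to $t$. Since $s(g)=t(g)$, we get $s=t$, a contradiction.

**End of the proof.** We use induction on the number $n$ of unknowns. If every equation of the system holds in $F_n$, as happens for $n=0$, the empty subsystem suffices.

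Otherwise choose an equation $s=t$ of the system with $s\ne t$ in $F_n$. For each $\theta$ of Claim 1, the image of the system has fewer unknowns by Claim 2. By induction it is equivalent to the image of a finite subsystem. These finitely many subsystems, together with $s=t$, have the same solutions as the whole system. ∎
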